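# Limits of the Carr–Ravi Induction for the 2-Edge Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carr and Ravi proved a bound of $\frac43$ for the 2-edge connected subgraph problem at half-integral points of the subtour relaxation, and asked whether their strategy extends to all points. Their induction runs on a stronger statement, in which an arbitrary edge $e$ is deleted and every subgraph crosses each tight cut through $e$ exactly twice.

We show that this statement does not extend. At $\frac1k$-integral points, the best ratio in its direct generalization lies between $2-\frac{3}{2k-1}$ and $2+\frac1{2k-1}$, so $\frac43$ fails for every $k\ge3$. If only the requirement of two crossings is kept, the ratio is still at least $\frac{14}{9}-O(\frac1k)$, which for large $k$ is worse than the Christofides bound. For Eulerian subgraphs, the best ratio under that requirement tends to 2. These lower bounds hold even at extreme points. They concern the strengthened statement, and do not raise the known lower bound of $\frac65$ on the integrality gap itself.

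## 1 Introduction

The 2-Edge Connected Subgraph Problem asks for a cheapest spanning multigraph that stays connected after the loss of any one edge. Carr and Ravi [6] conjectured that the integrality gap of its linear relaxation is at most $\frac43$, and proved this bound for half-integral points. Their first open problem is to carry the argument over to arbitrary points. We measure what their induction hypothesis costs at larger denominators.

### 1.1 Formulation

For $k\ge2$, let $\mathcal G_k$ be the class of loopless $2k$-regular $2k$-edge connected multigraphs. Giving every edge of $G=(V,E)\in\mathcal G_k$ the value $\frac1k$ yields a point $x$ of the *subtour relaxation*

$$x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V),\qquad x\ge0 .$$

Every $\frac1k$-integral subtour point arises in this way, by merging parallel edges.

A *solution* is a vector $z\in\mathbb Z_{\ge0}^E$ with $z(\delta(S))\ge2$ for every cut, that is, a 2-edge connected spanning multigraph. A *tour* is a solution with all degrees even. We treat a convex combination of solutions as a random solution. It certifies the ratio $\alpha$ if $\mathbb E z\le\alpha x$.

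A cut of $G$ is *tight* if it has exactly $2k$ edges. For $e\in E$, an *$e$-cut* is a tight cut containing $e$. A solution is *$e$-exact* if $z(\delta(S))=2$ for every $e$-cut $\delta(S)$.

Carr and Ravi prove that $\frac23\chi^{E\setminus\{e\}}$ is a convex combination of solutions for every $G\in\mathcal G_2$ and every $e\in E$. This vector spreads the value 2 evenly over the remaining edges of each $e$-cut. Here is the same demand for general $k$, with the ratio on all other edges left as a parameter.

**Statement 1.** $U(G,e,\alpha)$: *There is a random solution $z$ with $\mathbb Ez\le\alpha x$, with $z_e=0$, and with $\mathbb Ez_f=\frac{2}{2k-1}$ for every edge $f\neq e$ that lies in an $e$-cut.*

In Statement 1, each $e$-cut is crossed at least twice and is crossed twice on average. So every solution that occurs is $e$-exact. The following weaker statement retains only this feature. In particular, it allows $e$ to be used.

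**Statement 2.** $X(G,e,\alpha)$: *There is a random $e$-exact solution $z$ with $\mathbb Ez\le\alpha x$.*

Let $\beta_k$ be the infimum of the $\alpha$ such that $U(G,e,\alpha)$ holds for all $G\in\mathcal G_k$ and all $e$. Define $\gamma_k$ in the same way from Statement 2, and $\tau_k$ from Statement 2 with tours in place of solutions. Then $\gamma_k\le\beta_k$ and $\gamma_k\le\tau_k$. The theorem of [6] gives $\beta_2=\frac43$.

### 1.2 Our results and their significance

Our first result determines $\beta_k$ up to $O(1/k)$.

**Theorem 1.** *For every $k\ge2$,*

$$2-\frac{3}{2k-1}\ \le\ \beta_k\ \le\ 2+\frac1{2k-1}.$$

Thus $\beta_3\ge\frac75$, and $\beta_k\ge\frac{11}7$ for $k\ge4$. Among all $k\ge 2$, the half-integral case is the only one in which Statement 1 holds with ratio $\frac43$.

One might hope to repair this by choosing the edge values more carefully. Our main result rules out every such repair.

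**Theorem 2.** *For every $k\ge2$ we have $\gamma_k\ge\frac54$. For $k\ge3$, let $j=1$ if $k$ is odd and $j=2$ if $k$ is even. Then*

$$\gamma_k\ \ge\ \max\left\{\frac{3k}{2k+j},\ \frac{14k}{9k+8j}\right\}.$$

*In particular $\gamma_k>\frac43$ for $k\ge9$, $\gamma_k>\frac32$ for $k\ge49$, and $\liminf_k\gamma_k\ge\frac{14}9$.*

So a hypothesis that yields $e$-exact solutions for all points and all edges cannot even recover the classical ratio $\frac32$. At half-integral points, such a hypothesis cannot reach the conjectured ratio $\frac65$.

Carr and Ravi proposed their conjecture as a step towards the $\frac43$ conjecture for the traveling salesman problem. For tours, the limiting cost of exactness is that of doubling a spanning tree.

**Theorem 3.** *For $k\ge3$ and $j$ as in Theorem 2, we have $\frac{2k}{k+3j}\le\tau_k\le2$.*

A different way to set up the induction is to prescribe the behavior of the solution at one vertex. Let $\mu$ be a probability distribution on multisets of $\{1,\dots,2k\}$. We say that $\mu$ *attains* $\alpha$ if the following holds for every $G\in\mathcal G_k$, every vertex $r$, and every numbering of $\delta(r)$: some random solution with $\mathbb Ez\le\alpha x$ uses a multiset of edges at $r$ that has distribution $\mu$.

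**Theorem 4.** *Let $k\ge2$. If $\mu$ attains $\alpha$, then $\alpha\ge\frac{4k-2}{3k-1}$. If in addition $\mu$ is supported on multisets of size two, then $\alpha\ge\frac{3k-2}{2k-1}$. Some $\mu$ supported on multisets of size two attains $\frac32$.*

Hence the best ratio for a prescribed distribution of pairs tends to exactly $\frac32$.

### 1.3 Related work

The integrality gap is at least $\frac65$ [1, 6], and Alexander, Boyd and Elliott-Magwood [1] conjecture that this is its value. It is at most $\frac32$ by Wolsey's analysis of the Christofides heuristic [15], and slightly less by [14]. Boyd et al. [3] made the half-integral bound algorithmic, using the same deleted-edge statement as [6]. We know of no earlier lower bounds for the quantities above, apart from trivial ones and those inherited from the integrality gaps.

Gluing along 3-edge cuts goes back to Cornuéjols, Naddef and Pulleyblank [8], and Boyd and Legault [4] use it to prove the bound $\frac65$ for half-triangle points. Haddadan and Newman [12] glue tours, and note that the patterns on larger cuts are an obstacle. Jin, Klein and Williamson [13] control such patterns for half-integral cycle cut points. Closest in spirit to Theorem 2 is an example of Gao [11] for the path TSP, in which spanning trees that cross each narrow cut once cost more than the LP value.

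Several of our tools are borrowed. Graph $A$ below is a small member of the familiar three-path family for the TSP. Splitting a vertex along edges of value 1 appears in [2]. Proposition 1 uses the expansion of [6, 7]. Matroid intersection is applied to 1-trees by Boyd and Sebő [5].

## 2 Motivation

We first explain the role of exactness in the proof of [6]. We then show that restricting attention to extreme points does not avoid our examples.

### 2.1 What the Induction Needs

Given a tight cut, contract each shore in turn and find a solution in each of the two smaller graphs. If both solutions use the same two edges of the cut and no others, then they combine into a solution for $G$. The proof in [6] does this whenever there is an $e$-cut with at least two vertices on each shore. Exactness guarantees that two edges are used. Since only three edges remain in the cut, their values also determine the distribution of the pair, so the two convex combinations match.

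When there is no such cut, the proof splits off an end of $e$. This replaces $e$ by a new edge, which need not have a parallel copy. For this reason the hypothesis is stated for every edge.

For larger $k$, the same plan needs both exactness and matching distributions. Theorems 1 to 3 bound the cost of the first. Theorem 4 bounds the cost of obtaining the second by fixing a distribution in advance. The solutions in [6] also use each edge at most once. We drop that restriction, which only strengthens our lower bounds.

### 2.2 Extreme Points Are No Easier

**Lemma 1.** *Let $G\in\mathcal G_k$, and let $V\setminus\{v\}$ be partitioned into nonempty sets $P$ and $Q$. Then at least $k$ edges join $P$ to $Q$.*

*Proof.* Twice their number is $|\delta(P)|+|\delta(Q)|-|\delta(v)|\ge2k$. ∎

An extreme point of the subtour relaxation is called *important* in [6] if its support is cubic, its 1-edges form a perfect matching, and its fractional edges form a Hamilton cycle.

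**Proposition 1.** *The values $\beta_k$, $\gamma_k$ and $\tau_k$ are unchanged if $G$ ranges only over the members of $\mathcal G_k$ that represent important extreme points.*

*Proof.* Take $G\in\mathcal G_k$ and an Euler tour of $G$. Replace each vertex $v$ by a circle $a_1b_1\dots a_kb_k$. Attach the two edges of the $i$th visit to $v$ at $a_i$ and $b_i$ respectively. Give $a_ib_i$ multiplicity $k-1$ and $b_ia_{i+1}$ multiplicity $k$, with indices modulo $k$. The resulting graph $\overline G$ is $2k$-regular.

A cut that splits no circle is a cut of $G$. A cut that splits two circles has at least $4(k-1)\ge2k$ edges. Suppose that exactly one circle is split, contributing at least $2k-2$ edges. If other circles lie on both shores, Lemma 1 gives $k\ge 2$ more edges. Otherwise one shore lies inside the split circle. That shore is either a single vertex, of degree $2k$, or is left by at least two edges of $G$. Hence $\overline G\in\mathcal G_k$.

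The point $\overline x$ of $\overline G$ has the required support, and its fractional Hamilton cycle alternates between edges of $G$ and edges $a_ib_i$. Any point in the minimal face containing $\overline x$ has the same 0-edges and 1-edges. By the degree equations, it takes a single value on all edges of $G$. The tight cut around a circle forces this value to be $\frac1k$. So $\overline x$ is extreme.

Contracting the circles maps solutions to solutions and tours to tours, and preserves multiplicities on $E(G)$. Every $e$-cut of $G$ is an $e$-cut of $\overline G$. Thus each of our statements for $(\overline G,e)$ implies the same statement for $(G,e)$. ∎

## 3 The Proof of Theorem 1

### 3.1 Opened Vertices and Chains

All our examples use the following operation. To *open* a vertex $v$ of $G\in\mathcal G_k$, divide its edges into two *sides* of $k$ edges each. Replace $v$ by a path of $m\ge2$ *links*, each made of $k$ parallel edges, and attach one side to each end. We take $m=2$ unless stated otherwise.

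For a solution $z$, let $\ell_v$ be the total value of $z$ on this path, divided by $m$. If $\mathbb Ez\le\alpha x$, then $\mathbb E\ell_v\le\alpha$.

**Lemma 2.** *Opening a vertex gives a graph in $\mathcal G_k$. Every solution $z$ of the new graph satisfies the following.*

*(i) $\ell_v\ge1$.*

*(ii) If $z$ uses no edge of one of the sides, then $\ell_v\ge2$.*

*(iii) If $z$ is a tour and has even value on one of the sides, then $\ell_v\ge2-\frac2m$.*

*Proof.* A cut containing no link is a cut of $G$, and a cut containing two links has at least $2k$ edges. Suppose that a cut contains exactly one link. If $V\setminus\{v\}$ meets both shores, Lemma 1 supplies $k$ more edges. Otherwise a whole side lies in the cut. So the new graph is in $\mathcal G_k$.

Any two links form a cut, and averaging over all pairs of links gives (i). Any link together with either side forms a cut, which gives (ii). In (iii), the latter cuts show that every link has even value, and at most one link has value zero. ∎

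A *chain* is a loopless multigraph on $\{0,1,\dots,n\}$ with three properties:

- Vertices $0$ and $n$ have degree $2k$.
- Every other vertex has $k$ edges to smaller vertices and $k$ edges to larger ones.
- There is an edge $e$ joining $0$ and $n$.

An edge $(p,p')$ *passes over* $i$ if $p<i<p'$.

**Lemma 3.** *A chain belongs to $\mathcal G_k$, and $\delta(\{0,\dots,i\})$ is an $e$-cut for every $i<n$.*

*Proof.* Orient all edges upwards, and let $S$ be nonempty with $0\notin S$. If $n\in S$, then $2k$ more edges enter $S$ than leave it. No edge leaves $S=\{i+1,\dots,n\}$, so that cut is tight. If $n\notin S$, then the cut contains the $k$ edges entering the least vertex of $S$ and the $k$ edges leaving the greatest. ∎

Now open some of the vertices $1,\dots,n-1$ of a chain. We keep the original names for the edges, and regard each new path as occupying the position of the vertex it replaces. The cuts of Lemma 3 remain $e$-cuts.

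Let $z$ be $e$-exact and let $0<i<n$. The cuts just before and just after $i$ both have value 2. So $z$ has the same value on the edges entering $i$ from below as on those leaving it upwards. Call this value $1+q_i$. The cut around $i$ shows that $q_i\ge0$. The edges passing over $i$ have total value $1-q_i$.

Write $h_i$ for the total value of $z$ on the edges $(i,i+1)$, and $\eta$ for its total value on the edges $(0,n)$.

For $2\le i\le n-2$, call $i$ *aligned* if every edge passing over $i$ passes over both or neither of $i-1$ and $i+1$. Call $i$ *staggered* if every edge passing over $i$, except the edges $(0,n)$, passes over exactly one of them.

**Lemma 4.** *Every $e$-exact solution satisfies*

$$h_i\ge q_i+q_{i+1}\qquad\text{for }1\le i\le n-2, \tag{1}$$

$$h_{i-1}-q_{i-1}=h_i-q_{i+1}\qquad\text{for aligned }i, \tag{2}$$

$$h_{i-1}+h_i-1=q_{i-1}+q_i+q_{i+1}+\eta\qquad\text{for staggered }i. \tag{3}$$

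*Proof.* Let $o_i$ be the value of $z$ on the edges passing over both $i$ and $i+1$. Counting the cut between these two vertices gives $(1+q_i)+(1+q_{i+1})-h_i+o_i=2$. Therefore

$$h_i=o_i+q_i+q_{i+1},$$

which proves (1). If $i$ is aligned, then $o_{i-1}=o_i$. If $i$ is staggered, then $o_{i-1}+o_i=1-q_i+\eta$. Substituting gives (2) and (3). ∎

### 3.2 The Lower Bound

We use two chains on $\{0,\dots,4\}$. In each we open vertex 2, so both graphs have seven vertices.

**Graph $A$**, for $k=2a$, has these edges:

- $k$ copies each of $(0,1)$ and $(3,4)$;
- $a$ copies each of $(1,2)$, $(2,3)$, $(1,3)$, $(0,2)$, $(2,4)$ and $(0,4)$.

The sides at vertex 2 are $\{(1,2),(2,3)\}$ and $\{(0,2),(2,4)\}$. Here and below, a pair listed in a side stands for all its copies.

**Graph $B$**, for $k=2a+j$ with $a,j\ge1$, has these edges:

- $k$ copies each of $(0,1)$ and $(3,4)$;
- $a+j$ copies each of $(1,2)$ and $(2,3)$;
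- $a$ copies each of $(0,2)$, $(0,3)$, $(1,4)$ and $(2,4)$;
- $j$ copies of $(0,4)$.

The sides at vertex 2 are $\{(1,2),(2,4)\}$ and $\{(0,2),(2,3)\}$.

**Lemma 5.** *Every $e$-exact solution satisfies*

$$\ell_2+q_1+q_2+q_3\ge2\quad\text{in }A, \tag{4}$$

$$\ell_2+h_1+h_2\ge3\quad\text{in }B. \tag{5}$$

*Proof.* Since $\ell_2\ge1$, it suffices to prove (4) when $q_1=q_2=q_3=0$. Then $z$ has one edge entering vertex 2 and one leaving it. Vertex 2 is aligned in $A$, so $h_1=h_2$ by (2). The two edges are therefore $(1,2),(2,3)$ or $(0,2),(2,4)$. One side is unused, and $\ell_2\ge2$.

In $B$, vertex 2 is staggered, so $h_1+h_2\ge1$ by (3). If $h_1+h_2\ge2$, then (5) follows from $\ell_2\ge1$. If $h_1+h_2=1$, then $q_2=0$ by (3), and the two edges at vertex 2 are $(1,2),(2,4)$ or $(0,2),(2,3)$. Again $\ell_2\ge2$. ∎

Let $k$ be even and suppose that $U(A,e,\alpha)$ holds. Each of the vertices 1, 2, 3 is entered by $k$ edges of mean $\frac2{2k-1}$, so $\mathbb Eq_i=\frac1{2k-1}$. By (4),

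$$\alpha\ge\mathbb E\ell_2\ge2-\frac3{2k-1}.$$

Let $k$ be odd and suppose that $U(B,e,\alpha)$ holds, where $j=1$. Then $\mathbb Eh_1=\mathbb Eh_2=\frac{k+1}{2k-1}$. By (5),

$$\alpha\ge3-\frac{2k+2}{2k-1}=2-\frac3{2k-1}.$$

This proves the lower bound in Theorem 1.

### 3.3 The Upper Bound

We use two theorems of Edmonds [9]. The spanning tree polytope consists of the nonnegative vectors with $x(E(S))\le|S|-1$ for all nonempty vertex sets $S$, with equality for the whole vertex set. The intersection of two matroid base polytopes is the convex hull of the common bases.

**Lemma 6.** *For every $G\in\mathcal G_k$ and every edge $e$, there is a random $e$-exact tour $z$ with $\mathbb Ez\le2x$ such that $z_f\in\{0,1\}$ and $\mathbb Ez_f=\frac1k$ for every edge $f$ of an $e$-cut.*

*Proof.* Let $e=st$, and consider the shores of $e$-cuts that contain $s$. If two of them, $P$ and $Q$, were incomparable, then $e$ would join $P\cap Q$ to $V\setminus(P\cup Q)$, giving

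$$|\delta(P\setminus Q)|+|\delta(Q\setminus P)|\le|\delta(P)|+|\delta(Q)|-2=4k-2.$$

This is impossible. So these shores can be listed as $\{s\}=S_0\subset\dots\subset S_p=V\setminus\{t\}$.

For each nonempty proper subset $S$ of $V$, we have $x(E(S))=|S|-\frac12x(\delta(S))\le|S|-1$, with equality for every $S_i$. Hence the restriction of $x$ to $G-t$ is a convex combination of spanning trees that induce a tree on every $S_i$. Such trees are exactly the bases of the direct sum of the graphic matroids of $G[S_i]/S_{i-1}$, for $1\le i\le p$.

Add the uniform matroid of rank 2 on $\delta(t)$ as a further summand. This gives a matroid on $E$ whose base polytope contains $x$. Exchanging the roles of $s$ and $t$ gives a second such matroid. So there is a random common base $F$ with $\mathbb E\chi^F=x$.

The set $F$ has $|V|$ edges and induces a spanning tree on both shores of every $e$-cut. It therefore has exactly two edges in each $e$-cut. Moreover $F$ is connected, and its unique cycle $K$ contains both of these edges. The vector $z=2\chi^F-\chi^K$ is a tour that agrees with $\chi^F$ on all $e$-cuts, as required. ∎

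By Menger's theorem, $G-e$ has $2k-1$ edge-disjoint $s$–$t$ paths. Every $e$-cut has exactly $2k-1$ edges other than $e$, so each of those edges lies on exactly one of the paths.

Draw $z$ from Lemma 6. Whenever $z_e=1$, replace $e$ by one of the paths, chosen uniformly. The result is connected and has even degrees, so it is a tour avoiding $e$. Each other edge of an $e$-cut now has mean

$$\frac1k+\frac1{k(2k-1)}=\frac2{2k-1},$$

and every edge has mean at most $\frac2k+\frac1{k(2k-1)}$. Thus $\beta_k\le2+\frac1{2k-1}$, which completes the proof of Theorem 1. ∎

## 4 The Proof of Theorem 2

Graphs $A$ and $B$ already give two of the bounds. If $X(A,e,\alpha)$ holds, then $\mathbb Eq_i\le\alpha-1$, and (4) gives $\alpha\ge\frac54$. If $X(B,e,\alpha)$ holds, then (5) gives

$$\alpha\left(1+\frac{2(a+j)}k\right)\ge3,\qquad\text{that is,}\qquad\alpha\ge\frac{3k}{2k+j}.$$

For odd $k\ge 3$ and $j=1$, this is at least $\frac97$. So $\gamma_k\ge\frac54$ for all $k\ge2$.

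To pass $\frac32$, we combine aligned and staggered vertices in one chain. Let $k=2a+j$ with $a,j\ge1$. **Graph $C$** is built on $\{0,\dots,11\}$ from the following paths and cycle.

| Color | Copies | Vertex sequences |
|---|---|---|
| red | $a$ | $0,1,4,5,6,9,11$ and $0,2,3,7,8,10,11$ |
| blue | $a$ | $0,1,3,4,6,7,10,11$ and $0,2,5,8,9,11$ |
| black | $j$ | $0,1,2,\dots,10,11,0$ |

Each of $1,\dots,10$ lies on one red path and one blue path, so this is a chain. We open four vertices, with $k$ edges on every side.

| Vertex | First side | Second side |
|---|---|---|
| 3 | $(2,3)$, $(3,7)$ | $(1,3)$, $(3,4)$ |
| 5 | $(4,5)$, the red copies of $(5,6)$ | $(2,5)$, $(5,8)$, the black copies of $(5,6)$ |
| 6 | $(5,6)$, $(6,9)$ | $(4,6)$, $(6,7)$ |
| 8 | $(7,8)$, $(8,10)$ | $(5,8)$, $(8,9)$ |

A solution that follows only red edges, or only blue edges, misses a side at all four opened vertices. The next lemma bounds what any other $e$-exact solution can save. Let $g$ be the value of $z$ on the black copies of $(5,6)$.

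**Lemma 7.** *Every $e$-exact solution of $C$ satisfies*

$$(\ell_3+\ell_5+\ell_6+2\ell_8)+(h_3+2h_4+3h_6+2h_7)+(h_1+2h_9+g)\ \ge\ 14. \tag{6}$$

*Proof.* Apart from $(0,11)$, the edges passing over the vertices $3,\dots,8$ are as follows.

| 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $(1,4)$, $(2,5)$ | $(2,5)$, $(3,7)$ | $(3,7)$, $(4,6)$ | $(3,7)$, $(5,8)$ | $(5,8)$, $(6,9)$ | $(6,9)$, $(7,10)$ |

So 5 is aligned, while 3, 4, 6, 7 and 8 are staggered. For these five staggered vertices, use (3) to define

$$t_i:=h_{i-1}+h_i-1=q_{i-1}+q_i+q_{i+1}+\eta. \tag{7}$$

Also define $t_5:=q_4+q_5+q_6+g$. All the $t_i$ are nonnegative integers.

We claim that

$$\ell_i\ge2-t_i\qquad\text{for }i=3,5,6,8. \tag{8}$$

By Lemma 2, it suffices to show that one side at $i$ is unused when $t_i=0$. In that case $q_i=0$, so $z$ has one edge entering $i$ and one leaving it.

- For $i=3,6,8$ we have $h_{i-1}+h_i=1$. Exactly one of the two edges joins $i$ to $i-1$ or $i+1$, and the table of sides places both edges on the same side.
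- For $i=5$, equation (2) gives $h_4=h_5$, and $g=0$. The two edges are either $(4,5)$ and a red $(5,6)$, or $(2,5)$ and $(5,8)$.

This proves (8).

Subtracting instances of (7), and applying (2) at vertex 5, gives

$$q_5=t_4-t_3+q_2,\qquad q_6=t_7-t_8+q_9,\qquad q_4=q_6+h_4-h_5.$$

Substitute these in the definition of $t_5$, and then use $t_i=h_{i-1}+h_i-1$ for $i=4,6,7$:

$$\begin{aligned}
t_3+t_5+t_6+2t_8&=t_4+t_6+2t_7+h_4-h_5+q_2+2q_9+g\\
&=h_3+2h_4+3h_6+2h_7-4+q_2+2q_9+g.
\end{aligned}$$

By (8), the left side is at least $10-(\ell_3+\ell_5+\ell_6+2\ell_8)$. By (1), $q_2\le h_1$ and $q_9\le h_9$. Rearranging gives (6). ∎

The left side of (6) is a linear function of $z$ with nonnegative coefficients. We evaluate it at $x$. Each $\ell_i$ equals 1. Each of $h_3,h_4,h_6,h_7$ equals $\frac{a+j}k$, and each of $h_1,h_9,g$ equals $\frac jk$. The value is therefore

$$5+\frac{8(a+j)}k+\frac{4j}k=9+\frac{8j}k .$$

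So $X(C,e,\alpha)$ implies $\alpha\ge\frac{14k}{9k+8j}$.

Finally, $\frac{3k}{2k+j}>\frac43$ when $k>4j$, and $\frac{14k}{9k+8j}>\frac32$ when $k>24j$. Since $j\le 2$ in Theorem 2, its remaining claims follow. ∎

## 5 The Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The upper bound is Lemma 6. For the lower bound, write $k=2a+j$ and build a chain on $\{0,\dots,6\}$ from:

- $a$ copies of the red paths $0,1,5,6$ and $0,2,3,4,6$;
- $a$ copies of the blue paths $0,1,3,5,6$ and $0,2,4,6$;
- $j$ copies of the black cycle $0,1,\dots,6,0$.

Open vertex 3 into a path of $m$ links. The first side consists of all copies of $(2,3)$ and the red copies of $(3,4)$. Let $g$ be the value of $z$ on the black copies of $(3,4)$. The edges passing over 3 are $(1,5)$, $(2,4)$ and $(0,6)$, so vertex 3 is aligned.

Let $z$ be an $e$-exact tour. If $h_1=h_4=g=0$, then $q_2=q_4=0$ by (1), and $h_2=h_3$ by (2). The first side then has the even value $2h_2$, so $\ell_3\ge2-\frac2m$ by Lemma 2. Otherwise $h_1+h_4+g\ge1$, and $\ell_3\ge1$. In both cases

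$$\ell_3+h_1+h_4+g\ge2-\frac2m .$$

At $x$, the left side equals $1+\frac{3j}k$. Letting $m\to\infty$ gives $\tau_k\ge\frac{2k}{k+3j}$. ∎

*Proof of Theorem 4.* Join two vertices $r$ and $v$ by $2k$ edges, and open $v$. Suppose that $\mu$ attains $\alpha$, and draw a multiset $M$ from $\mu$. Then $|M|\ge2$ and $\mathbb E|M|\le2\alpha$. By Lemma 2, every numbering of $\delta(r)$ satisfies

$$\alpha\ge1+\Pr[M\text{ lies within one side}]. \tag{9}$$

Under a uniformly random numbering, a fixed multiset of size 2 lies within one side with probability at least $\frac{k-1}{2k-1}$. For size 3, the probability is at least $\frac{k-2}{2(2k-1)}$. So for every size $d\ge2$ it is at least

$$\frac{k-1-k(d-2)/2}{2k-1},$$

since this expression is negative for $d\ge4$. Averaging (9) over all numberings gives

$$(2k-1)(\alpha-1)\ge k-1-\tfrac k2\,(\mathbb E|M|-2).$$

With $\mathbb E|M|\le2\alpha$, this yields $\alpha\ge\frac{4k-2}{3k-1}$. If $|M|=2$ always, it yields $\alpha\ge\frac{3k-2}{2k-1}$.

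For the last claim we adapt Wolsey's argument [15]. Given any $G\in\mathcal G_k$ and $r$, draw a spanning tree $T$ of $G-r$ with edge probabilities $\frac1k$, as in Lemma 6. Add a uniformly random edge $f\in\delta(r)$. Let $O$ be the set of odd-degree vertices of $T+f$, so that $r\in O$.

The vector $x/2$ has value at least 1 on every cut. By [10], it dominates the mean of a random $O$-join $J$, that is, an edge set whose odd-degree vertices are exactly $O$. Every $O$-join has an edge at $r$, and $x/2$ sums to 1 there. Hence $J$ has exactly one edge at $r$, and this edge is uniformly distributed whatever $T$ and $f$ are.

The tour $T+f+J$ has mean at most $\frac32x$, and its two edges at $r$ are independent and uniform. This distribution of pairs attains $\frac32$. ∎

## 6 Concluding Remarks

Our results leave the $\frac43$ and $\frac65$ conjectures open. They show that a general proof of either must allow some solutions to cross a tight cut through some edge more than twice, for every convex combination it produces on graph $C$ with $k$ large and $j\le2$.

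One variant of the induction that we have not excluded deletes many edges at once. Suppose that $j$ parallel edges are deleted, where $k-j$ is even and positive, and that the other edges of their tight cuts receive the value $\frac2{2k-j}$. Then $\alpha\ge\frac{2k}{2k-j}$, and (5) gives $\alpha\ge3-\frac{2(k+j)}{2k-j}$. So the ratio $\frac43$ is possible only when $\frac4{11}k\le j\le\frac12k$. We do not know whether it is achieved in that range. The half-integral statement has $j=\frac12k$.

It also remains to determine $\gamma_2$, which lies between $\frac54$ and $\frac43$, and $\sup_k\gamma_k$, which lies between $\frac{14}9$ and 2.
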